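# Unique Solvability of the Regularized Structured Total Least Squares Problem with Nonsingular Complex Matrices: A Classification of the Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized structured total least squares (RSTLS) problem corrects both sides of a system $Ax\approx b$, keeps the matrix inside a linear space $\mathcal L$, and penalizes $\rho\|Lx\|^2$. Although the problem is nonconvex, Beck, Ben-Tal and Kanzow proved that for simultaneously diagonalizable (SD) structures it has exactly one solution whenever $A$ is nonsingular. We ask which other structures behave in this way. We give a complete answer for square complex matrices, any nonsingular $L$ and any inner product norm on $\mathcal L$. The solution is unique for all nonsingular $A\in\mathcal L$, all $b$ and all $\rho>0$ if and only if the structure is, up to an explicit equivalence, a direct sum of blocks of three kinds: repeated unstructured blocks, skew-symmetric blocks of even order, and an exceptional $8\times8$ block given by the octonions. For these structures the solution is obtained by maximizing a strongly concave function, and there are no other local minimizers. We also prove a converse to the theorem of Beck, Ben-Tal and Kanzow: if a complex structure contains the identity and uniqueness holds for every $L\in\mathcal L$, then the structure is SD.

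## 1 Introduction

Suppose that the matrix and the right-hand side of a system $Ax\approx b$ are both inexact, and that the true matrix is known to lie in a linear space $\mathcal L$ containing $A$. A standard estimate of $x$ is obtained from the regularized structured total least squares problem

$$\text{(RSTLS):}\qquad \min_{E\in\mathcal L,\;x}\ \|E\|^2+\|(A+E)x-b\|^2+\rho\|Lx\|^2 .$$

In ordinary least squares, a penalty with nonsingular $L$ makes the solution unique. Here it does not, because of the product $Ex$. Uniqueness can fail even for $2\times2$ Toeplitz matrices with $A=L=I$ (Example 1 below).

Beck, Ben-Tal and Kanzow [4] studied structures that are diagonalized by one unitary matrix, with $A,L\in\mathcal L$. Such simultaneously diagonalizable (SD) structures arise in image deblurring with periodic or reflexive boundary conditions. Besides solving the problem globally, they showed that *a nonsingular $A$ always yields a unique solution* [4, Theorem 4.2(iii)]. Their duality theory for the constrained problem rests on this fact. Their proof splits the problem into scalar ones, so it does not indicate whether diagonalizability is needed.

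The other global results that we know of treat particular structures or particular data. Block circulant structures without regularization are solved in [2]. For unstructured matrices and $L=I$, the problem reduces to a unimodal univariate problem [3] and has hidden convexity [19]. For unstructured matrices and general $L$, non-global local minimizers occur; a branch-and-bound method is given in [18], and attainment is studied in [15]. For arbitrary structures, the method of [5] converges to a critical point, and the semidefinite relaxation in [8] of the unregularized problem is exact for small noise under a transversality assumption. None of these works gives a necessary condition on the structure.

Our main result, Theorem 2.1, determines *all* square complex structures that have the uniqueness property of [4] for a given nonsingular $L$. Nothing is assumed about $\mathcal L$ except that it contains a nonsingular matrix, and the norm of $E$ may be weighted arbitrarily. The central step is to show that uniqueness forces a polynomial identity, which makes a left multiple of $\mathcal LL^{-1}$ closed under inverses and adjoints.

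The proof borrows three things. The first is the theorem that a function with single-valued proximal mappings is convex [17, 6]. The second is the observation that spaces closed under inversion are Jordan algebras [12, 9]. The third is the structure theory of Euclidean Jordan algebras [13, 10, 11].

Section 2 formulates the question and states the classification. Section 3 turns uniqueness into an eigenvector condition. Section 4 derives a Jordan algebra from this condition, and Section 5 determines which Jordan algebras occur. Local minimizers are treated in Section 6. Section 7 returns to the deblurring structures and shows that the real field behaves differently.

### 1.1 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathrm i=\sqrt{-1}$. The conjugate transpose is $A^*$, and $A^{-*}=(A^{-1})^*$. Vectors carry the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. Inner products are linear in the first argument. The symbol $\oplus$ forms block diagonal matrices, $\otimes$ is the Kronecker product, and $\delta_{ij}$ is the Kronecker delta.

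## 2 Well-Posed Structures

### 2.1 Problem Formulation

A *structure* is a subspace $\mathcal L\subseteq\mathbb F^{n\times n}$ that contains a nonsingular matrix, together with an inner product $\langle\cdot,\cdot\rangle$ on $\mathcal L$. Its norm is written $\|\cdot\|$. Typical choices are the Frobenius norm and a weighted norm of the parameters of $E$. In the variable $M=A+E$, the RSTLS problem is

$$\min_{M\in\mathcal L,\;x\in\mathbb F^n}\ \big\{f(M,x)\equiv\|M-A\|^2+\|Mx-b\|^2+\rho\|Lx\|^2\big\}. \tag{2.1}$$

If $L$ is nonsingular, then $f$ is coercive and the minimum is attained.

**Definition 2.1** *Let $L$ be nonsingular. A structure $\mathcal L$ is* well-posed for $L$ *if (2.1) has a unique optimal solution for every nonsingular $A\in\mathcal L$, every $b\in\mathbb F^n$ and every $\rho>0$.*

For nonsingular $S$ and $R$, the space $S\mathcal LR$ is given the transported norm $\|SER\|=\|E\|$ unless stated otherwise. The substitution $(M,x)\mapsto(ML^{-1},Lx)$ shows that $\mathcal L$ is well-posed for $L$ if and only if $\mathcal LL^{-1}$ is well-posed for $I$.

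**Example 1:** Take the $2\times2$ Toeplitz matrices with the Frobenius norm, $A=L=I$, $b=(147,0)^T$ and $\rho=8$. With $D=\operatorname{diag}(1,-1)$, the objective is invariant under $(M,x)\mapsto(DMD,Dx)$. A unique solution would therefore have the form $M=mI$, $x=(t,0)^T$. Its value $v=2|m-1|^2+|mt-147|^2+8|t|^2$ would satisfy

$$147\le|m-1||t|+|t|+|mt-147|\le v/8+\sqrt{9v/8},$$

which forces $v>882$. But $M=\begin{pmatrix}1&21\\0&1\end{pmatrix}$ and $x=(0,7)^T$ give the value $882$. Hence the solution is not unique. $\square$

### 2.2 Three Classes of Blocks

We consider the following complex structures, each with the Frobenius norm.

1. **Repeated unstructured blocks.** These are the spaces $\{Z\otimes I_m:Z\in\mathbb C^{k\times k}\}$ with $k,m\ge1$.

2. **Skew-symmetric blocks.** These are the spaces $\{Z\in\mathbb C^{2k\times2k}:Z^T=-Z\}$ with $k\ge2$.

3. **The octonion block.** This is $\{\sum_{i=0}^7z_iO_i:z\in\mathbb C^8\}$, where $O_0=I,O_1,\dots,O_7$ are the real $8\times8$ matrices of left multiplication by the basis octonions. They satisfy
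$$O_iO_j^T+O_jO_i^T=2\delta_{ij}I. \tag{2.2}$$

A *standard structure* is a direct sum $\mathcal B=\mathcal B_1\oplus\dots\oplus\mathcal B_s$ of such blocks, with the Frobenius norm. Up to unitary similarity, the SD structures of [4] are those in which every block is of the first kind with $k=m=1$.

**Theorem 2.1 (Classification)** *Let $\mathbb F=\mathbb C$ and let $L$ be nonsingular. A structure $\mathcal L$ is well-posed for $L$ if and only if there are a standard structure $\mathcal B$, a nonsingular matrix $S$ and a unitary matrix $U$ such that*

$$\mathcal L=S\,\mathcal B\,UL\qquad\text{and}\qquad\|SEUL\|=\|E\|_F\quad\text{for all }E\in\mathcal B .$$

The proof occupies Sections 3–5. By the substitution above, we may and do assume $L=I$ in Sections 3–6.

## 3 A Spectral Condition for Uniqueness

In this section $\mathbb F$ is either field. For $r\in\mathbb F^n$, define a positive semidefinite operator $Q_r$ on $\mathcal L$ by

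$$\langle Q_rE,F\rangle=r^*EF^*r,\qquad\text{so that}\qquad\langle Q_rE,E\rangle=\|E^*r\|^2 .$$

Let $\kappa(r)$ be its largest eigenvalue and $V_r\subseteq\mathcal L$ the corresponding eigenspace. The function $\kappa$ is locally Lipschitz. It is positive for $r\ne0$, because $\mathcal L$ contains a nonsingular matrix.

Expanding squares shows that, for every $r$,

$$f(M,x)=\|b-Mx-r\|^2+\rho\|x-M^*r/\rho\|^2+g_r(M), \tag{3.1}$$

where

$$g_r(M)=\|M-A\|^2-\|M^*r\|^2/\rho+2\Re(r^*b)-\|r\|^2 .$$

If $\kappa(r)<\rho$, then $g_r$ is strictly convex. Its minimizer is $M_r=(I-Q_r/\rho)^{-1}A$, and its minimal value is

$$q(r)=\|A\|^2-\langle M_r,A\rangle+2\Re(r^*b)-\|r\|^2 .$$

The function $q(r)+\|r\|^2$ is a minimum of concave functions of $r$. Thus $q$ is strongly concave on the bounded open convex set $\{r:\kappa(r)<\rho\}$.

Condition (ii) below excludes the analogue of the "hard case" of trust region methods [14], and its sufficiency is proved by the usual Lagrangian argument. What matters for the classification is that it is also necessary.

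**Theorem 3.1** *Let $A\in\mathcal L$ be nonsingular and $L=I$. The following are equivalent.*

*(i). Problem (2.1) has a unique optimal solution for every $b$ and every $\rho>0$.*

*(ii). There is no $r\ne0$ for which $A\perp V_r$.*

*In this case $q$ has a unique maximizer $r$ in $\{\kappa<\rho\}$, the optimal solution is $(M_r,M_r^*r/\rho)$, and the optimal value is $q(r)$.*

**Proof:** (ii) $\Rightarrow$ (i). Let $\kappa(r_0)=\rho$, and choose $Z\in V_{r_0}$ with $\langle A,Z\rangle\ne0$. By the Cauchy–Schwarz inequality,

$$\langle M_r,A\rangle\ge\frac{|\langle A,Z\rangle|^2}{\langle(I-Q_r/\rho)Z,Z\rangle}\to\infty\qquad\text{as }r\to r_0,\ \kappa(r)<\rho .$$

Hence $q$ tends to $-\infty$ at the boundary of its domain and has an interior maximizer $r$. There its gradient $2(b-r-M_rM_r^*r/\rho)$ vanishes. The pair $(M_r,M_r^*r/\rho)$ therefore minimizes all three terms of (3.1), and it is the only pair that minimizes the last two. This also proves the final assertion.

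(i) $\Rightarrow$ (ii). Define

$$h(y)=\min\{\|M-A\|^2+\|x\|^2:\ M\in\mathcal L,\ Mx=y\}.$$

This function is finite and nonnegative, and its sublevel sets are compact. For $t>0$, the minimizers of $h(y)+t\|y-b\|^2$ are the products $Mx$ formed from the minimizers of $\|M-A\|^2+\|x\|^2+t\|Mx-b\|^2$. After rescaling $x$, the latter problem is (2.1) with data $\sqrt t\,b$ and $\rho=1/t$. So $h+t\|\cdot-b\|^2$ has exactly one minimizer for all $t>0$ and all $b$. A lower semicontinuous function on a Euclidean space that is bounded below and has this property is convex [17]; see also [6]. Thus $h$ is convex.

Suppose that $A\perp V_r$ for some $r\neq0$, and scale $r$ so that $\kappa(r)=1$. Let $M_0\perp V_r$ solve $(I-Q_r)M_0=A$. The function

$$\|M-A\|^2+\|x\|^2-2\Re(r^*Mx)=\|x-M^*r\|^2+\|M-A\|^2-\langle Q_rM,M\rangle$$

is minimized exactly at the pairs $(M,M^*r)$ with $M\in M_0+V_r$. Put

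$$\pi(Z)=(M_0+Z)(M_0+Z)^*r,\qquad Z\in V_r .$$

Then $Y=\pi(V_r)$ is the set of minimizers of $h(y)-2\Re(r^*y)$, so $Y$ is convex.

By (3.1), the pair associated with $Z$ solves (2.1) for $\rho=1$ and $b=\pi(Z)+r$. Hence (i) implies that $\pi$ is injective. Moreover,

$$r^*\pi(Z)=\langle Q_rM_0,M_0\rangle+\|Z\|^2, \tag{3.2}$$

so $\pi$ is proper and is a homeomorphism from $V_r$ onto $Y$. By invariance of domain, a convex set homeomorphic to a vector space is open in its affine hull. But by (3.2), the linear function $\Re(r^*y)$ is nonconstant on $Y$ and attains its minimum there. This is a contradiction. $\square$

Consequently, $\mathcal L$ is well-posed for $I$ if and only if

$$\text{for every }r\ne0,\text{ all matrices in }V_r^\perp\text{ are singular.} \tag{C}$$

**Remark 3.1** *The function $q$ is real analytic and has a negative definite Hessian. Under (C), the implicit function theorem shows that the solution depends analytically on $b$, $\rho$ and the nonsingular matrix $A$. This justifies the term "well-posed".*

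**Lemma 3.1 (Invariance)** *(i). If $S$ is nonsingular and $U$ is unitary, then $S\mathcal LU$ satisfies (C) if and only if $\mathcal L$ does.*

*(ii). A direct sum $\mathcal L_1\oplus\dots\oplus\mathcal L_s$ with mutually orthogonal summands satisfies (C) if and only if every summand does.*

**Proof:** (i). This follows from $\|(SEU)^*r\|=\|E^*(S^*r)\|$.

(ii). For $r=(r_1,\dots,r_s)\ne0$, the space $V_r$ is the sum of those $V_{r_j}$ for which $\kappa(r_j)$ is largest. If all summands satisfy (C), a matrix orthogonal to $V_r$ therefore has a singular block. For the converse, take $r$ supported on block $j$, and complete a matrix orthogonal to $V_{r_j}$ by nonsingular blocks. $\square$

**Lemma 3.2 (Sufficiency)** *Every standard structure satisfies (C).*

**Proof:** By Lemma 3.1 it is enough to treat a single block.

Case I: repeated unstructured blocks. Identify $r$ with a matrix $R\in\mathbb C^{k\times m}$, so that $\|(Z\otimes I_m)^*r\|=\|Z^*R\|_F$. Then $Q_r$ acts as $Z\mapsto RR^*Z/m$. If $u$ is a leading eigenvector of $RR^*$, then $V_r$ contains $uz^*\otimes I_m$ for all $z$. Orthogonality to $V_r$ thus implies $u^*Z=0$.

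Case II: skew-symmetric blocks. Using the isometries $Z\mapsto UZU^T$ with $U$ unitary, we may assume that $r$ is the first unit vector. Then $\|Z^*r\|^2=\sum_j|Z_{1j}|^2$, while $\|Z\|_F^2=2\sum_{i<j}|Z_{ij}|^2$. So $V_r^\perp$ consists of the matrices whose first row is zero.

Case III: the octonion block. For $E=\sum z_iO_i$, relation (2.2) gives $\|E\|_F^2=8\|z\|^2$ and $EE^T=(z^Tz)I$. After multiplying $r$ by a phase, we may write $r=u+\mathrm iv$ with real orthogonal vectors $u,v$. In the coordinates $z$, (2.2) then gives

$$8Q_r=\|r\|^2I-2\mathrm i\,\Omega,\qquad\Omega_{ij}=u^TO_iO_j^Tv,\qquad\Omega^T=-\Omega .$$

We have $\Omega=R_u^TR_v$, where $R_u=(O_0^Tu,\dots,O_7^Tu)$ is a square matrix with $R_u^TR_u=\|u\|^2I$. Hence $\Omega^2=-\|u\|^2\|v\|^2I$. If $\Omega=0$, then $V_r^\perp=\{0\}$. Otherwise $V_r^\perp$ is an eigenspace of $\Omega$ for a nonzero eigenvalue. For $z$ in this eigenspace, $z^T\Omega z=0$ implies $z^Tz=0$, so $E$ is singular. $\square$

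Lemmas 3.1 and 3.2 prove the "if" part of Theorem 2.1.

## 4 Reduction to Jordan Algebras

In this section $\mathbb F=\mathbb C$ and $\mathcal L$ satisfies (C).

### 4.1 An Identity on the Singular Matrices

Let $p$ be the product of the distinct irreducible factors of the polynomial $\det$ on $\mathcal L$. It is homogeneous of some degree $\nu\ge1$, and its zeros are the singular matrices of $\mathcal L$. Define its gradient $N(A)\in\mathcal L$ by

$$p'(A)E=\langle E,N(A)\rangle\qquad\text{for all }E\in\mathcal L .$$

In an orthonormal basis $E_i$ of $\mathcal L$ we have $N(A)^*=\sum_i\partial_ip(A)E_i^*$. The entries of $N(A)^*$ are therefore holomorphic polynomials in $A$, homogeneous of degree $\nu-1$.

For $r\ne0$, put $T_r=I-Q_r/\kappa(r)$. This operator is self-adjoint and its range is $V_r^\perp$. Condition (C) thus reads

$$p(T_rE)=0\qquad\text{for all }E\in\mathcal L,\ r\ne0. \tag{4.1}$$

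We would like to differentiate (4.1) in $r$, but $\kappa$ need not be differentiable. The next lemma uses only its Lipschitz continuity.

**Lemma 4.1** *Let $E\in\mathcal L$ and $r\ne0$, and suppose that $N=N(T_rE)$ is nonzero. Then*

$$EN^*r=\frac{\langle E,N\rangle}{\|N\|^2}\,NN^*r. \tag{4.2}$$

**Proof:** Differentiating (4.1) in $E$ gives $\langle T_rF,N\rangle=0$ for all $F$, that is, $T_rN=0$. Let $E'=E-\langle E,N\rangle N/\|N\|^2$. Then $E'\perp N$ and $T_rE'=T_rE\perp N$.

For $s$ near $r$ we have $T_sE'-T_rE=O(\|s-r\|)$. Expanding $p$ at $T_rE$ gives

$$0=p(T_sE')=\langle T_sE'-T_rE,N\rangle+O(\|s-r\|^2)=-\frac{s^*E'N^*s}{\kappa(s)}+O(\|s-r\|^2).$$

Take $s=r+\varepsilon w$ with $w\in\mathbb C^n$ and small $\varepsilon\in\mathbb C$. The coefficient of $\bar\varepsilon$ in $s^*E'N^*s$ is $w^*E'N^*r$, and it must vanish. Since $w$ is arbitrary, $E'N^*r=0$. This is (4.2). $\square$

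**Lemma 4.2** *For every singular $A\in\mathcal L$ we have $A\,N(A)^*=0$.*

**Proof:** We may assume $N(A)\ne0$. Choose $r_0\ne0$ with $r_0^*A=0$. Fix $w\in\mathbb C^n$, and let $r=r_0+\varepsilon w$ with small $\varepsilon\in\mathbb C$. Then

$$\langle Q_rA,F\rangle=\bar\varepsilon\,w^*AF^*r\qquad\text{for all }F\in\mathcal L .$$

It follows that

$$T_rA=A+\bar\varepsilon Z+O(|\varepsilon|^2)$$

for some $Z\in\mathcal L$ independent of $\varepsilon$. The essential point is that no term linear in $\varepsilon$ appears.

Let $N_\varepsilon=N(T_rA)$. Both $N(B)^*$ and $\langle A,N(B)\rangle=p'(B)A$ are holomorphic in $B$, and $p'(A)A=\nu p(A)=0$. Hence

$$N_\varepsilon^*=N(A)^*+\bar\varepsilon Z'+O(|\varepsilon|^2),\qquad\langle A,N_\varepsilon\rangle=\bar\varepsilon\zeta+O(|\varepsilon|^2)$$

for some matrix $Z'$ and some scalar $\zeta$.

Now apply (4.2) with $E=A$. The right-hand side is $\bar\varepsilon$ times a fixed vector, up to $O(|\varepsilon|^2)$. The left-hand side is

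$$AN(A)^*r_0+\varepsilon\,AN(A)^*w+\bar\varepsilon\,AZ'r_0+O(|\varepsilon|^2).$$

Comparing the coefficients of $\varepsilon$ gives $AN(A)^*w=0$, and $w$ was arbitrary. $\square$

**Theorem 4.1** *There is a nonsingular $S\in\mathcal L$ such that the structure $\mathcal J=S^{-1}\mathcal L$ contains $I$ and is closed under adjoints, squares and inverses. With $p$ and $N$ transported to $\mathcal J$,*

$$N(A)^*=p(A)A^{-1}\qquad\text{for every nonsingular }A\in\mathcal J. \tag{4.3}$$

**Proof:** The entries of $AN(A)^*$ are homogeneous polynomials of degree $\nu$ on $\mathcal L$. By Lemma 4.2 they vanish on the zeros of $p$. Since $p$ is square-free, it divides each of them. Thus

$$AN(A)^*=p(A)C$$

for a constant matrix $C$.

Let $S$ maximize $|p|$ on the sphere $\|A\|^2=\nu$. Then $p(S)\ne0$, and $p'(S)E=0$ for all $E\perp S$. So $N(S)$ is a multiple of $S$, and Euler's identity $\langle S,N(S)\rangle=\nu p(S)$ gives $N(S)^*=p(S)S^*$. Therefore $C=SS^*$, which means

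$$(S^{-1}A)\,(S^{-1}N(A))^*=p(A)I .$$

This is (4.3).

Clearly $I\in\mathcal J$. By (4.3), $A^{-*}\in\mathcal J$ for every nonsingular $A\in\mathcal J$. For $E\in\mathcal J$ and small real $t$, it follows that $(I-tE)^{-*}=\sum_jt^j(E^*)^j$ lies in $\mathcal J$. Hence all powers of $E^*$ lie in $\mathcal J$, and the closure properties follow. $\square$

### 4.2 Identification of the Norm

The Hermitian matrices in $\mathcal J$ form a Euclidean Jordan algebra $\mathcal H$ under the product $(XY+YX)/2$, and $\mathcal J=\mathcal H+\mathrm i\mathcal H$. We use the following standard facts [10, Chapters III–V].

**(J1)** The algebra $\mathcal H$ is a direct sum of simple ideals. Their units are mutually orthogonal projections, so after a unitary similarity $\mathcal J=\mathcal J_1\oplus\dots\oplus\mathcal J_s$ with simple summands.

**(J2)** In a simple algebra of rank $k$, every element is $H=\sum_{i=1}^k\lambda_ic_i$ for some *frame*, that is, mutually orthogonal minimal projections $c_1,\dots,c_k$ of the algebra that sum to its unit. The product $\lambda_1\cdots\lambda_k$ is a polynomial in $H$ of degree $k$, called the Jordan determinant.

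**(J3)** Given a frame, a simple algebra is the direct sum of the lines $\mathbb Rc_i$ and the subspaces $\mathcal H_{ij}=\{Z:Z=c_iZc_j+c_jZc_i\}$, $i<j$. These subspaces have a common dimension $d\ge1$, and $Z^2\in\mathbb R(c_i+c_j)$ for $Z\in\mathcal H_{ij}$.

A nonzero $Z\in\mathcal H_{ij}$ maps the range of $c_i$ bijectively onto that of $c_j$. So all minimal projections of a simple summand have the same matrix rank, namely the order of the summand divided by $k$. We denote this rank by $\mu_j$ for the summand $\mathcal J_j$.

**Lemma 4.3** *The norm of $\mathcal J$ is $\|E_1\oplus\dots\oplus E_s\|^2=\sum_j\|E_j\|_F^2/\mu_j$. If $p$ is scaled so that $p(I)=1$, then $N(I-c)=c$ for every minimal projection $c$ of $\mathcal H$.*

**Proof:** Let $\Delta_j$ be the Jordan determinant of the $j$-th summand, and let $\Delta=\prod_j\Delta_j$. By (J2), $\det=\prod_j\Delta_j^{\mu_j}$ on $\mathcal H$, and hence on $\mathcal J$. So $p$ divides $\Delta$. Now choose a frame in each summand. On the span of these frames, $p$ is a nonzero polynomial that vanishes whenever one coordinate does. Thus $\deg p\ge\deg\Delta$, and after scaling $p=\Delta$.

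By (4.3), $p'(A)E/p(A)=\langle E,A^{-*}\rangle$. Differentiating at $A=I$ gives

$$(\log p)''(I)[E,F]=-\langle E,F^*\rangle .$$

In particular, the inner product is symmetric on $\mathcal H$, and hence real there. For $H=\sum\lambda_ic_i\in\mathcal H$ we have $p(I+tH)=\prod(1+t\lambda_i)$, so

$$\|H\|^2=\sum_i\lambda_i^2=\sum_j\|H_j\|_F^2/\mu_j .$$

The two inner products being compared are real on $\mathcal H$ and agree there, so they agree on $\mathcal J$.

Finally, $p(I-c+tc)=t$, and (4.3) gives $N(I-c+tc)^*=t(I-c)+c$. Let $t\to0$. $\square$

## 5 The Admissible Jordan Algebras

By Lemmas 3.1 and 4.3, each simple summand satisfies (C). We now let $\mathcal J$ denote one such summand, with parameters $k,d,\mu$ and norm $\|E\|^2=\|E\|_F^2/\mu$. We write $\mathcal J_{ij}=\mathcal H_{ij}+\mathrm i\mathcal H_{ij}$.

Suppose that $k\ge2$. Fix a frame and put $e=c_1+c_2$. By (J3), $\mathcal H_{12}$ has a basis $\gamma_1,\dots,\gamma_d$ with

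$$\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}e. \tag{5.1}$$

**Lemma 5.1** *For every unit vector $r$ in the range of $c_1$, the space $K=\{Z\in\mathcal J_{12}:Zr=0\}$ has dimension $d/2$. In particular, $d$ is even.*

**Proof:** Decompose $E\in\mathcal J$ orthogonally as $E=\alpha c_1+\sum_{j\ge2}Z_j+E_0$, where $Z_j\in\mathcal J_{1j}$ and $c_1E_0=E_0c_1=0$. By (J3), $Z_jZ_j^*+Z_j^*Z_j$ is a multiple of $c_1+c_j$. Taking traces shows that the factor is $\|Z_j\|^2$. Hence $\|Z_j^*r\|^2+\|Z_jr\|^2=\|Z_j\|^2$. The vectors $r,Z_2^*r,\dots,Z_k^*r$ are mutually orthogonal, so

$$\|E\|^2-\|E^*r\|^2=\|E_0\|^2+\sum_{j\ge2}\|Z_jr\|^2 .$$

Thus $\kappa(r)=1$, and $V_r$ is given by $E_0=0$ and $Z_jr=0$ for all $j$.

For $Z=\sum z_i\gamma_i\in\mathcal J_{12}$ we have $Z^2=(z^Tz)e$. If $Z\in K$, this gives $z^Tz=0$. If $Z\perp K$, then $Z+I-e$ is orthogonal to $V_r$, so it is singular by (C). Its square is $(z^Tz)e+I-e$, so again $z^Tz=0$.

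A subspace of $\mathbb C^d$ on which $z^Tz$ vanishes has dimension at most $d/2$. This applies both to $K$ and to its orthogonal complement in $\mathcal J_{12}$. $\square$

In the language of Clifford algebras, Lemma 5.1 says that every nonzero vector in the range of $c_1$ is a pure spinor. It is classical that all half-spinors are pure only for $d\le6$ [7]. The following averaging argument gives the version we need, including the multiplicity.

**Lemma 5.2** *Either $d=2$, or $(d,\mu)=(4,2)$, or $(d,\mu)=(6,4)$.*

**Proof:** Assume $d\ge4$, and let $r$ be a unit vector in the range $W$ of $c_1$. The Gram matrix $G=(r^*\gamma_i\gamma_jr)$ has a kernel of dimension $d/2$ by Lemma 5.1, and $G+G^T=2I$ by (5.1). Its eigenvalues are therefore $0$ and $2$, each with multiplicity $d/2$. Consequently,

$$\sum_{i\ne j}|r^*\gamma_i\gamma_jr|^2=\|G-I\|_F^2=d. \tag{5.2}$$

For $i\ne j$, the restriction $X$ of $\gamma_i\gamma_j$ to $W$ is unitary. It anticommutes with the restriction of $\gamma_j\gamma_l$ for any third index $l$, so $\operatorname{tr}X=0$. The mean of $|r^*Xr|^2$ over the unit sphere of $W$ is

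$$\frac{|\operatorname{tr}X|^2+\|X\|_F^2}{\mu(\mu+1)}=\frac1{\mu+1}.$$

Averaging (5.2) gives $d(d-1)=d(\mu+1)$, that is, $\mu=d-2$.

Since $d$ is even, the $\gamma_i$ generate a full matrix algebra of order $2^{d/2}$ acting on the range of $e$. Hence $2^{d/2}\le2\mu=2d-4$. This leaves only $d=4$ and $d=6$. $\square$

It remains to identify the matrices. We use the classification of Jordan, von Neumann and Wigner [13, 10] and the known representations of the resulting algebras by Hermitian matrices (see [11, Chapters 6 and 7] and the summary in [1]). Up to unitary similarity, the following statements hold.

**(J4)** If $d=2$, the algebra is isomorphic to the complex Hermitian matrices of order $k$, and $\mathcal J=\{(Z\otimes I_m)\oplus(Z^T\otimes I_{m'}):Z\in\mathbb C^{k\times k}\}$ with $m+m'=\mu$.

**(J5)** If $d=4$ and $k\ge3$, the algebra is isomorphic to the quaternion Hermitian matrices of order $k$. It is represented by $\mu/2$ copies of the usual representation of order $2k$. The complex span of that representation is $\{JZ:Z^T=-Z\}$, where $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$.

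**(J6)** If $k=2$, then $\mathcal J$ is spanned by $I$ and $d+1$ anticommuting Hermitian unitary matrices. If $d$ is even and their order is $2^{d/2}$, this span is unique.

**Proof of Theorem 2.1:** Only the "if" part has been proved so far. Let $\mathcal L$ satisfy (C), and consider a simple summand of the algebra in Theorem 4.1. If $k=1$, it is $\mathbb CI_\mu$, a repeated unstructured block. If $k\ge2$, Lemma 5.2 leaves three cases.

Case I: $d=2$. Use (J4) with the frame of diagonal matrix units. If $m,m'>0$, choose $r$ in the range of $c_1$ with nonzero components in both parts. For an element of $\mathcal J_{12}$ that annihilates $r$, the first part forces $Z_{21}=0$ and the second forces $Z_{12}=0$. So $K=\{0\}$, contrary to Lemma 5.1. Hence $mm'=0$, and the summand is a repeated unstructured block.

Case II: $(d,\mu)=(4,2)$. For $k\ge3$, the summand is $J$ times a skew-symmetric block, by (J5). For $k=2$ the same holds by the uniqueness in (J6), since the usual representation of the quaternion Hermitian $2\times2$ matrices has these parameters.

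Case III: $(d,\mu)=(6,4)$. Simple algebras of rank at least three have $d\in\{1,2,4,8\}$ [13], so $k=2$ and the order is $8$. The matrices $\mathrm iO_1,\dots,\mathrm iO_7$ are anticommuting Hermitian unitaries. By (J6), the summand is the octonion block.

Thus $\mathcal L=S_0U^*(W_1\mathcal B_1\oplus\dots\oplus W_s\mathcal B_s)U$, where $S_0$ comes from Theorem 4.1 and the matrices $U,W_j$ are unitary. Put

$$S=S_0U^*(\sqrt{\mu_1}\,W_1\oplus\dots\oplus\sqrt{\mu_s}\,W_s).$$

Then $\mathcal L=S\mathcal BU$, and Lemma 4.3 gives $\|SEU\|=\|E\|_F$. $\square$

## 6 Local Minimizers

Definition 2.1 concerns only global minimizers. Over the complex field it also rules out all other local minimizers.

**Theorem 6.1** *Let $\mathbb F=\mathbb C$, and let $\mathcal L$ be well-posed for a nonsingular $L$. For all $A\in\mathcal L$, $b$ and $\rho>0$, every stationary point of $f$ is either a global minimizer or has a direction of negative curvature. In particular, $f$ has exactly one local minimizer when $A$ is nonsingular.*

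**Proof:** Take $L=I$. We first show that for all $M\in\mathcal L$ and $r\ne0$ there is a $Z\in V_r$ with

$$\|Z\|=1,\qquad(MZ^*+ZM^*)r=0. \tag{6.1}$$

This property passes to limits in $r$. The function $\kappa$ is semialgebraic, hence continuously differentiable on a dense open set, and we may assume that $r$ lies in this set.

The map $(E,s)\mapsto T_sE$ is then continuously differentiable near $(M,r)$. By (4.1), its values lie in an algebraic set of real codimension two. Hence the range of its derivative at $(M,r)$ has real codimension at least two. We can therefore choose a unit $Z$ that is orthogonal, with respect to $\Re\langle\cdot,\cdot\rangle$, both to this range and to $M$.

Variation of $E$ gives $T_rZ=0$, that is, $Z\in V_r$. Variation of $s$ shows that

$$\Re\langle T_sM,Z\rangle=-\Re(s^*MZ^*s)/\kappa(s)$$

is stationary at $s=r$. It also vanishes there, so its numerator is stationary at $r$. This is (6.1).

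Now let $(M,x)$ be a stationary point of $f$, and apply (3.1) with the fixed vector $r=b-Mx$. The first term of (3.1) has zero gradient at $(M,x)$. It follows that $x=M^*r/\rho$ and that $M$ is a stationary point of $g_r$.

If $\kappa(r)\le\rho$, then $g_r$ is convex. The pair $(M,x)$ then minimizes all three terms of (3.1) and is a global minimizer.

If $\kappa(r)>\rho$, take $Z$ from (6.1) and move along the line $(M+tZ,\ x+tZ^*r/\rho)$, $t\in\mathbb R$. The second term of (3.1) stays zero. By (6.1), the first term is $O(t^4)$. The third term changes by $t^2(1-\kappa(r)/\rho)$, so the curvature is negative. $\square$

Over $\mathbb R$ this fails already for $n=1$, as [4, Example 1] shows.

## 7 Consequences and Examples

### 7.1 The Frobenius Norm

For the norm used in [4], Theorem 2.1 becomes a statement about subspaces alone.

**Corollary 7.1** *A complex structure with the Frobenius norm is well-posed for $L=I$ if and only if it equals $S\mathcal BU$ as a set, where $\mathcal B$ is standard, $U$ is unitary, and $S=(S_1,\dots,S_s)$ is a nonsingular matrix, partitioned conformally with $\mathcal B$, such that*

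*(i). $S_j^*S_j$ is a multiple of $I$ for each skew-symmetric block;*

*(ii). $S_j^*S_j$ is real for each octonion block.*

**Proof:** Put $G_j=S_j^*S_j$. Then $\|SEU\|_F^2=\sum_j\operatorname{tr}(G_jE_jE_j^*)$. The norm condition in Theorem 2.1 therefore says that $\operatorname{tr}((G_j-I)EF^*)=0$ for all $E,F\in\mathcal B_j$.

For a skew-symmetric block, the products $EF^*$ span all matrices. For the octonion block they span $I$ and all skew-symmetric matrices, since the 28 matrices $O_iO_j^T$, $i<j$, are skew-symmetric and linearly independent. Rescaling $S_j$ does not change the set $S\mathcal BU$, so we obtain (i) and (ii).

For a repeated unstructured block, $\operatorname{tr}(G_j(ZZ^*\otimes I))=\operatorname{tr}(PZZ^*)$ for some positive definite $P$. Replacing $S_j$ by $S_j(P^{-1/2}\otimes I)$ achieves the norm condition without changing the set. $\square$

### 7.2 Deblurring Structures

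Zero boundary conditions are left aside in [4] because they do not give SD structures. They lead to Toeplitz matrices in one dimension and to block Toeplitz matrices with Toeplitz blocks (BTTB) in two. The uniqueness theorem cannot be extended to these spaces, whatever weights are used.

**Corollary 7.2** *For $n\ge2$, the spaces of all complex Toeplitz matrices and of all complex BTTB matrices of order $n$ are not well-posed, for any inner product and any nonsingular $L$.*

**Proof:** These spaces contain the all-ones matrix, which has rank one. They also satisfy $\mathcal Lx=\mathbb C^n$ for every $x\ne0$. Indeed, $r^*\mathcal Lx=\{0\}$ says that the cross-correlation of $r$ and $x$ vanishes, whereas a product of nonzero polynomials is nonzero.

Both properties are preserved under multiplication by nonsingular matrices on either side. A standard structure with the second property has only one block. Nonzero matrices in the three kinds of blocks have rank at least $m$, $2$ and $4$, respectively; the last bound follows from $EE^*+\overline{EE^*}=2\|z\|^2I$. The block would thus be all of $\mathbb C^{n\times n}$, whose dimension is too large. $\square$

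In [4] the regularization matrix may be any element of $\mathcal L$. This requirement singles out the SD structures, with repeated eigenvalues allowed.

**Theorem 7.1 (Characterization of SD Structures)** *Let $\mathcal L\subseteq\mathbb C^{n\times n}$ be a subspace containing $I$, with the Frobenius norm. Problem (2.1) has a unique optimal solution for all nonsingular $A\in\mathcal L$, all $L\in\mathcal L$, all $b$ and all $\rho>0$ if and only if*

$$\mathcal L=\{U^*(\lambda_1I_{m_1}\oplus\dots\oplus\lambda_sI_{m_s})U:\ \lambda\in\mathbb C^s\}$$

*for some unitary $U$ and some positive integers $m_1,\dots,m_s$.*

**Proof:** If $\mathcal L$ has this form, the problem splits into problems on the blocks $\mathbb CI_{m_j}$. On a block where $L$ is nonzero, Theorem 2.1 applies. On a block where $L$ vanishes, $(A,A^{-1}b)$ is the only point with value zero.

Conversely, assume uniqueness. The choice $L=I$ and Theorem 4.1 give $\mathcal L=S\mathcal J$. For a nonsingular $Z\in\mathcal J$, take $L=SZ^{-1}\in\mathcal L$. By Lemma 3.1, the structure $\mathcal JZS^{-1}$ satisfies (C). Its norm, and hence its polynomial $p$ and gradient $N$, are transported from $\mathcal J$. With $G=S^{-1}S^{-*}$, Lemma 4.2 for this structure says that

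$$A\,ZGZ^*\,N(A)^*=0\qquad\text{for every singular }A\in\mathcal J .$$

By continuity, this holds for all $Z\in\mathcal J$.

Take $A=I-c$, where $c$ is a minimal projection. By Lemma 4.3, $(I-c)ZGZ^*c=0$, so the Hermitian matrix $ZGZ^*$ commutes with $c$. The minimal projections span $\mathcal J$, so $ZGZ^*$ commutes with all of $\mathcal J$.

The choice $Z=I$ shows that $G$ commutes with $\mathcal J$. The choice $Z=c$ then shows that $cG$, and hence $c$, commutes with $\mathcal J$. Thus $\mathcal J$ is commutative. Since it is closed under squares and adjoints, it is a commutative matrix $*$-algebra containing $I$, and so it has the stated form. Finally, $I\in\mathcal L$ gives $S^{-1}\in\mathcal J$, and therefore $\mathcal L=S\mathcal J=\mathcal J$. $\square$

### 7.3 The Real Field

Theorem 3.1 holds over $\mathbb R$, but Section 4 does not, because it separates $\varepsilon$ from $\bar\varepsilon$. We do not classify the real structures. The following examples show that there are many more of them.

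**Example 2:** The real span of $O_0,O_1,O_2$ with the Frobenius norm is well-posed for $L=I$, since $Q_r$ is a multiple of the identity by (2.2). It has dimension three and contains no nonzero singular matrix. It is therefore not equivalent to the real matrices of a standard structure. $\square$

**Example 3:** Let $B_1,\dots,B_\ell\in\mathbb R^{n\times n}$ be linearly independent and satisfy the sum-of-squares formula

$$\sum_{i=1}^\ell(r^TB_ix)^2=\|r\|^2\|x\|^2\qquad\text{for all }r,x\in\mathbb R^n .$$

Let $\mathcal L$ be their real span, with the $B_i$ declared orthonormal.

This space contains a nonsingular matrix. Otherwise, left and right null vectors $r,x$ of an element of maximal rank would satisfy $r^T\mathcal Lx=\{0\}$, contrary to the formula. The map $K:E\mapsto E^Tr$ satisfies $KK^T=\|r\|^2I$, and $Q_r=K^TK$. Hence $V_r^\perp=\{E:E^Tr=0\}$, and (C) holds. $\square$

A list of the real well-posed structures would thus have to account for all sum-of-squares formulas of size $[n,n,\ell]$, which are the subject of the classical Hurwitz problem [16].
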